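\documentclass[3p,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\argmax}{argmax}

\begin{document}

\begin{frontmatter}

\title{Discrimination in Heterogeneous Games with Many Actions or Many Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study symmetric games in a finite population whose members see the types of
their opponents but not their own. For two players and two actions, Laruelle
and Rocha (2022) proved that a symmetric equilibrium separates at most three
groups of types. We show that in generic two-player games with $k$ actions the
exact limit is $2^{k}-1$, and we characterize the generic games that reach it.
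For evolutionarily stable strategies the exact limit is only $2k-1$. This
second bound holds in every two-player game, even if types are recognized with
independent errors. With three or more players the limit disappears: in every
two-action coordination game where the gain from cooperating strictly increases
with the number of cooperators, suitable populations have a strict equilibrium
with a number of groups proportional to the population size.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Discrimination among individuals who see the type of an opponent, but not their
own, has been analyzed by I\~{n}arra and Laruelle (2012), Barreira da Silva
Rocha and Laruelle (2013) and Laruelle and Rocha (2022). Types are labels with
no effect on payoffs, and yet they may be treated differently in equilibrium.
The first two papers deal with two types. The third allows any number of types
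in $2\times 2$ coordination and anti-coordination games. Its main theorem is
that a symmetric Nash equilibrium separates at most three groups of types. It
also shows that coordination games admit no discrimination. As far as we know,
these are the most general results on the model. Other information structures
for payoff-irrelevant labels appear in I\~{n}arra, Laruelle and Zuazo-Garin
(2015) and Herold and Kuzmics (2020).

In this paper, we determine the limit of discrimination in two-player games
with any number $k$ of actions. Under an explicit and generic regularity
condition, a symmetric Nash equilibrium has at most $2^{k}-1$ groups. A finer
bound, computed from the payoff matrix, contains both results of Laruelle and
Rocha just mentioned. Every population with at least $2^{k}-1$ types reaches the
limit in an open set of games, and we characterize the regular games in which it
can be reached.

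Evolutionary stability reduces the limit from exponential to linear. An
evolutionarily stable strategy has at most $2k-1$ groups, and this number is
attained. The bound needs no regularity. It also survives independent errors in
the recognition of types, whereas the bound for Nash equilibria does not. The two
limits cannot be told apart with two actions, since both are then equal to three.

Finally, the existence of a limit depends on encounters being pairwise. Take
three or more players and any two-action coordination game in which the gain
from cooperating strictly increases with the number of cooperators. For every
$m\geq 2$ we construct a population of $m$ types and $O(m)$ individuals, and a
strict equilibrium in which no two types are treated alike.

Section 2 describes the model. Sections 3, 4 and 5 deal in turn with Nash
equilibria, evolutionary stability and larger encounters, and Section 6
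discusses the results. Proofs are collected in the Appendix.

\section{Heterogeneous games with $k$ actions}

A population has $n$ individuals and a set $T=\{1,\dots,m\}$ of types,
$m\geq 2$. There are $n_{t}\geq 2$ individuals of type $t$. Two distinct
individuals, drawn uniformly at random, play a symmetric game with action set
$K=\{1,\dots,k\}$, $k\geq 2$. Action $a$ earns $A_{aa'}$ against action $a'$.
We write $\Delta$ for the simplex of mixed actions, $e_{a}$ for its vertices and
$\one$ for the vector of ones. For $v\in\R^{k}$, $\supp v$ is the set of indices
where $v$ is nonzero and $\argmax v$ is the set of indices where $v$ is largest.

A player observes only the type of her opponent. A \textit{strategy} is
therefore a list $\alpha=(\alpha_{t})_{t\in T}$, where $\alpha_{t}\in\Delta$ is
the \textit{treatment} of type $t$. Types with the same treatment form a
\textit{group}. Following Laruelle and Rocha (2022), a strategy with $l$ groups
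is \textit{$l$-discriminating}, and it is \textit{totally discriminating} if
$l=m$.

Let $p(s,t)$ be the probability that the player has type $s$ and the opponent
has type $t$. Then $n(n-1)p(s,t)$ equals $n_{s}n_{t}$ if $s\neq t$ and
$n_{t}(n_{t}-1)$ if $s=t$. The \textit{expected payoff} of $\alpha$ against
$\beta$ is
\begin{equation}
U(\alpha,\beta)=\sum_{s,t\in T}p(s,t)\,\alpha_{t}^{\top}A\beta_{s}.
\label{U}
\end{equation}
With $S(\beta)=\sum_{s}n_{s}\beta_{s}$, this becomes
\begin{equation}
U(\alpha,\beta)=\frac{1}{n(n-1)}\sum_{t\in T}n_{t}\,
\alpha_{t}^{\top}A\,\bigl(S(\beta)-\beta_{t}\bigr).
\label{U2}
\end{equation}
We use the same formulas for arbitrary lists of vectors of $\R^{k}$. We write
$\Gamma((n_{t})_{t\in T},A)$ for the resulting game.

For a nonempty set $I\subseteq K$, let
\[
V_{I}=\{h\in\R^{k}:\ \one^{\top}h=0,\ \supp h\subseteq I\},\qquad V=V_{K}.
\]
Choose $a_{0}\in I$ and put
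\[
d_{I}=\det\bigl[(e_{a}-e_{a_{0}})^{\top}A\,(e_{a'}-e_{a_{0}})\bigr]_{a,a'\in I\setminus\{a_{0}\}},
\]
with $d_{I}=1$ if $|I|=1$. This is the determinant of the bilinear form of $A$
in a basis of $V_{I}$, so its sign does not depend on the basis. We call $A$
\textit{regular} if no $d_{I}$ is zero. Each $d_{I}$ is a nonzero polynomial in
$A$, so regular matrices form an open set of full measure. Let $\nu(A)$ be the
number of sets $I$ with $d_{I}<0$. Paying a \textit{bonus} $b_{a}$ for the use of
each action $a$ replaces $A$ by $A+b\one^{\top}$ and changes no $d_{I}$.

The games of Laruelle and Rocha have
$A=\left(\begin{smallmatrix}0&y\\ z&0\end{smallmatrix}\right)$ with $yz>0$. They
are regular, as $d_{K}=-(y+z)$. Their coordination games ($y,z<0$) have $\nu=0$,
and their anti-coordination games ($y,z>0$) have $\nu=1$.

\section{Symmetric Nash equilibria with $k$ actions}

We call $\alpha$ an \textit{equilibrium} if $U(\alpha,\alpha)\geq U(\beta,\alpha)$
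for every strategy $\beta$. For $c\in\R^{k}$, define
\[
E_{A}(c)=\{\sigma\in\Delta:\ \supp\sigma\subseteq\argmax(c-A\sigma)\}.
\]
This is the set of symmetric equilibria of the ordinary game with matrix
$c\one^{\top}-A$. The following lemma says that all the treatments used in an
equilibrium solve one and the same game of this kind. Its second part extends
Lemma 1 of Laruelle and Rocha (2022).

\begin{lemma}
\label{LemReduction}
Let $\Gamma((n_{t})_{t\in T},A)$ be a heterogeneous game.
\begin{enumerate}
\item A strategy $\alpha$ is an equilibrium if and only if
$\alpha_{t}\in E_{A}(AS(\alpha))$ for all $t\in T$.
\item If $A$ is regular, distinct elements of $E_{A}(c)$ have distinct supports,
for every $c$.
\end{enumerate}
\end{lemma}

As there are $2^{k}-1$ possible supports, the lemma already bounds the number of
groups. Taking the signs of the $d_{I}$ into account gives a bound adapted to
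each game.

\begin{theorem}
\label{ThmNash}
Let $A$ be regular and $\nu=\nu(A)$. If $\Gamma((n_{t})_{t\in T},A)$ has an
$l$-discriminating equilibrium, then
\[
l\ \leq\ 2\min\{\nu,\ 2^{k}-2-\nu\}+1\ \leq\ 2^{k}-1.
\]
In particular, no equilibrium is totally discriminating if $m\geq 2^{k}$, and
every equilibrium treats all types alike if $\nu=0$.
\end{theorem}

For $k=2$ the last sentence gives Theorems 2 and 3 of Laruelle and Rocha (2022).
Once Lemma \ref{LemReduction} is available, the counting uses standard tools.
These are the normal map of Robinson (1992), whose theorem covers the case
$\nu=0$, and a sum of indices as in Shapley (1974) and G\"{u}l, Pearce and
Stacchetti (1993).

The next theorem shows that $2^{k}-1$ is the exact limit. It also shows that, up
to bonuses, neither the condition $\nu=0$ nor regularity can be weakened.

\begin{theorem}
\label{ThmSharp}
Fix any population $(n_{t})_{t\in T}$.
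\begin{enumerate}
\item If $1\leq l\leq\min\{m,2^{k}-1\}$, there is a nonempty open set of regular
matrices for which the game has an $l$-discriminating equilibrium.
\item If $A$ is regular and $\nu(A)\geq 1$, then for some $b$ the game with
matrix $A+b\one^{\top}$ has a $\min\{m,3\}$-discriminating equilibrium.
\item If $A$ is not regular, then for some $b$ the game with matrix
$A+b\one^{\top}$ has a totally discriminating equilibrium.
\end{enumerate}
\end{theorem}

We now fix the payoffs and let the population vary.

\begin{theorem}
\label{ThmChar}
For a regular matrix $A$ the following statements are equivalent.
\begin{enumerate}
\item Some population has a $(2^{k}-1)$-discriminating equilibrium.
\item The ordinary game $A$ has a completely mixed symmetric equilibrium, and
$|E_{A}(c)|=2^{k}-1$ for some $c\in\R^{k}$.
\item There is $\varepsilon>0$ such that every population with
$\max_{t}n_{t}/n<\varepsilon$ has a $(2^{k}-1)$-discriminating equilibrium.
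\end{enumerate}
\end{theorem}

The proof expresses the condition on $c$ as a finite system of strict linear
inequalities. Statement 2 holds whenever $A$ is diagonal with negative diagonal
entries, so that players lose only by choosing the same action. Indeed, for each
$I$, the mixed action with support $I$ and weights proportional to $1/|A_{aa}|$
belongs to $E_{A}(0)$, and for $I=K$ it is also an equilibrium of $A$. These are
the familiar $2^{k}-1$ equilibria of a pure coordination game (see Quint and
Shubik, 1997).

For example, let $k=3$ and let $-A$ be the identity matrix. Take one type for
each nonempty $I\subseteq K$, with three members if $I=K$ and two otherwise, and
treat it with the uniform distribution on $I$. Then $n=15$ and
$S(\alpha)=(5,5,5)$. Action $a$ earns $(\alpha_{t}(a)-5)/14$ against type $t$, so
we have an equilibrium with seven groups.

\section{Evolutionarily stable strategies with imperfect recognition}

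We now allow players to make mistakes about types. Individual $i$ is perceived
as being of type $t$ with probability $q_{i}(t)$, whoever observes her. Given the
two individuals who meet, the two perceptions are independent, and neither player
learns how she is perceived. The distributions $q_{i}$ on $T$ are arbitrary,
except that $Q_{t}=\sum_{i}q_{i}(t)$ is positive for each $t$. Strategies depend
on the perceived type, and payoffs are given by (\ref{U}) with
\begin{equation}
p(s,t)=\frac{1}{n(n-1)}\sum_{i\neq j}q_{i}(s)\,q_{j}(t).
\label{Pnoise}
\end{equation}
The model of Section 2 is the case of \textit{exact recognition}.

Arbitrarily small errors destroy the bound for Nash equilibria, even for $k=2$.
Start from an equilibrium in which three groups $T_{1},T_{2},T_{3}$ meet
cooperation with probabilities $0<\lambda<1$ respectively. By Theorem 5 of
Laruelle and Rocha (2022), such equilibria exist with $|T_{2}|$ as large as we
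wish. Let each type $t\in T_{2}$ be mistaken for one fixed type of $T_{3}$ with
probability $\varepsilon_{t}\in(0,\lambda)$, these numbers being distinct. Against
a perceived type $t\in T_{2}$, cooperate with probability
$(\lambda-\varepsilon_{t})/(1-\varepsilon_{t})$. Every individual meets
cooperation as often as before, so the best actions against each true type are
unchanged. Both actions are optimal against $T_{2}$, so the new strategy is an
equilibrium. It has $|T_{2}|+2$ groups.

An equilibrium $\alpha$ is \textit{evolutionarily stable} (Maynard Smith and
Price, 1973) if $U(\alpha,\beta)>U(\beta,\beta)$ for every $\beta\neq\alpha$ with
$U(\beta,\alpha)=U(\alpha,\alpha)$. For these strategies a much smaller bound
holds, with or without errors.

\begin{theorem}
\label{ThmESS}
Let $A$ be any $k\times k$ matrix and let $p$ be given by (\ref{Pnoise}). If
$\alpha$ is evolutionarily stable, then
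\[
\sum_{t\in T}\bigl(|\supp\alpha_{t}|-1\bigr)\leq k-1.
\]
Hence at most $k-1$ types receive a treatment that is not pure, and $\alpha$ has
at most $2k-1$ groups.
\end{theorem}

The proof starts from the usual negativity condition for stability (Haigh,
1975). It then uses a fact due to Bapat (1988): the entrywise inverse of a
symmetric matrix with positive entries and only one positive eigenvalue is
positive semidefinite. We prove directly the form of it that we need. The theorem
may be compared with that of Selten (1980), where stability excludes all mixing
because the two players never hold the same information. Here they may hold the
same information, and a bounded amount of mixing remains.

\begin{theorem}
\label{ThmESSsharp}
Fix any population $(n_{t})_{t\in T}$ with exact recognition. If
$1\leq l\leq\min\{m,2k-1\}$, there is a nonempty open set of matrices for which
the game has an $l$-discriminating evolutionarily stable strategy.
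\end{theorem}

Thus, with exact recognition, the largest number of groups over all regular
games is $\min\{m,2^{k}-1\}$ for equilibria and $\min\{m,2k-1\}$ for stable
strategies, whatever the sizes of the types.

\section{Symmetric Nash equilibria with $r$ opponents}

We return to exact recognition and to two actions, cooperate and defect. An
encounter now involves $r+1$ distinct individuals drawn uniformly at random. Each
sees the types of her $r$ opponents and not her own. A strategy assigns a
probability of cooperation to every unordered list of $r$ types. It is a
\textit{strict equilibrium} if, when the others follow it, it prescribes the
unique best action for every list.

Let $g_{j}$ be the payoff from cooperating minus the payoff from defecting when
$j$ opponents cooperate. We consider the coordination games with
\begin{equation}
g_{0}<g_{1}<\dots<g_{r}\qquad\text{and}\qquad g_{0}<0<g_{r}.
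\label{Coord}
\end{equation}
The \textit{treatment} $\rho_{t}$ is the probability that a randomly chosen
opponent of a participant of type $t$ cooperates. For $r=1$ these are the
coordination games and the treatments of Laruelle and Rocha, and all types are
treated alike in equilibrium. A second opponent changes this completely.

\begin{theorem}
\label{ThmMany}
Let $r\geq 2$ and assume (\ref{Coord}). There is a constant $\kappa$, depending
only on $(g_{0},\dots,g_{r})$, with the following property. For all $m\geq 2$ and
$n\geq\kappa m$ there are type sizes $n_{1},\dots,n_{m}\geq r+1$, with sum $n$,
for which the rule
\begin{center}
cooperate if and only if the smallest type among the opponents is even
\end{center}
is a strict equilibrium. This equilibrium is totally discriminating:
\[
\rho_{1}<\rho_{3}<\rho_{5}<\dots<\rho_{6}<\rho_{4}<\rho_{2}.
\]
\end{theorem}

There can never be more groups than individuals, so the linear order of growth
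in $n$ is optimal. For $r=2$ the pairs of opponents who induce cooperation form a
threshold graph in the sense of Chv\'{a}tal and Hammer (1977). For instance, with
$(g_{0},g_{1},g_{2})=(-1,0,1)$, the proof shows that the sizes $3,6,6,\dots,6$
work for every $m$.

\section{Discussion}

The limit of three groups is the common value, at $k=2$, of two different
bounds. In a Nash equilibrium of a regular game with exact recognition, each set
of actions supports at most one treatment, which gives $2^{k}-1$. In a stable
strategy, the directions of mixing used against different types must be linearly
independent, which gives $2k-1$. Only the second bound is robust to errors of
recognition.

Laruelle and Rocha (2022) suggest a link between their bound and the capacity of
working memory. Our results indicate that, within the model, the number three
comes from having two actions and two players. With three actions it becomes
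seven, or five under stability. With three players a rule that fits in one line
can sustain a ranking of any number of types.

Some questions are left open. We have not shown that the finer bound of Theorem
\ref{ThmNash} is attained for every value of $\nu$. Theorem \ref{ThmMany} chooses
the sizes of the types, and it does not cover anti-coordination games. Asymmetric
equilibria have not been considered.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bapat, R. B. (1988). Multinomial probabilities, permanents and a conjecture
of Karlin and Rinott. Proceedings of the American Mathematical Society 102,
467--472.
\item Barreira da Silva Rocha, A., Laruelle, A. (2013). Evolution of cooperation
in the snowdrift game with heterogeneous population. Advances in Complex Systems
16, 1350036.
\item Chv\'{a}tal, V., Hammer, P. L. (1977). Aggregation of inequalities in
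integer programming. Annals of Discrete Mathematics 1, 145--162.
\item Deimling, K. (1985). Nonlinear Functional Analysis. Springer.
\item G\"{u}l, F., Pearce, D., Stacchetti, E. (1993). A bound on the proportion
of pure strategy equilibria in generic games. Mathematics of Operations Research
18, 548--552.
\item Haigh, J. (1975). Game theory and evolution. Advances in Applied
Probability 7, 8--11.
\item Herold, F., Kuzmics, C. (2020). The evolution of taking roles. Journal of
Economic Behavior and Organization 174, 38--63.
\item I\~{n}arra, E., Laruelle, A. (2012). Artificial distinction and real
discrimination. Journal of Theoretical Biology 305, 110--117.
\item I\~{n}arra, E., Laruelle, A., Zuazo-Garin, P. (2015). Games with
perception. Journal of Mathematical Psychology 64--65, 58--65.
\item Laruelle, A., Rocha, A. (2022). Discrimination in heterogeneous games.
arXiv:2206.05087.
\item Maynard Smith, J., Price, G. R. (1973). The logic of animal conflict.
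Nature 246, 15--18.
\item Quint, T., Shubik, M. (1997). A theorem on the number of Nash equilibria in
a bimatrix game. International Journal of Game Theory 26, 353--359.
\item Robinson, S. M. (1992). Normal maps induced by linear transformations.
Mathematics of Operations Research 17, 691--714.
\item Selten, R. (1980). A note on evolutionarily stable strategies in asymmetric
animal conflicts. Journal of Theoretical Biology 84, 93--101.
\item Shapley, L. S. (1974). A note on the Lemke--Howson algorithm. Mathematical
Programming Study 1, 175--189.
\end{list}

\section*{Appendix}

Throughout, $\Pi$ is the orthogonal projection of $\R^{k}$ onto $V$. Adding a
multiple of $\one$ to $c$ does not change $E_{A}(c)$, so
$E_{A}(c)=E_{A}(\Pi c)$. For a strategy $\alpha$ we write
$I_{t}=\supp\alpha_{t}$ and $W=\prod_{t\in T}V_{I_{t}}$.

\begin{proof}[Proof of Lemma \ref{LemReduction}]
(1) By (\ref{U2}), a best reply is chosen separately against each type. Against
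type $t$ the best actions are those in $\argmax(AS(\alpha)-A\alpha_{t})$.

(2) Fix $I$ and $a_{0}\in I$. We look for $\sigma\in e_{a_{0}}+V_{I}$ such that
$c-A\sigma$ is constant on $I$, that is,
\[
(e_{a}-e_{a_{0}})^{\top}(c-A\sigma)=0\qquad\text{for all }a\in I\setminus\{a_{0}\}.
\]
This is a square linear system with determinant $\pm d_{I}\neq 0$. It has a
unique solution $\sigma^{I}(c)$, which is an affine function of $c$. Any element
of $E_{A}(c)$ with support $I$ solves the system and so equals $\sigma^{I}(c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmNash}]
Let $\pi=2^{k}-1-\nu$ be the number of sets $I$ with $d_{I}>0$. By Lemma
\ref{LemReduction} it suffices to show that
$|E_{A}(c)|\leq\min\{2\nu+1,2\pi-1\}$ for every $c$. The second inequality of the
theorem follows because these two numbers have average $2^{k}-1$.

\textit{Step 1: an equation for $E_{A}(c)$.} For $z\in V$ let $f(z)$ be the point
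of $\Delta$ nearest to $z$. The map $f$ is continuous. We have $f(z)=\sigma$ if
and only if $(z-\sigma)^{\top}(\sigma'-\sigma)\leq 0$ for all $\sigma'\in\Delta$,
that is, if and only if $\supp\sigma\subseteq\argmax(z-\sigma)$. Define
$F:V\to V$ by
\[
F(z)=z+\Pi\bigl(Af(z)-f(z)\bigr).
\]
If $F(z)=\Pi c$ and $\sigma=f(z)$, then $z=\Pi(\sigma+c-A\sigma)$. Thus
$z-\sigma$ and $c-A\sigma$ differ by a multiple of $\one$, and
$\sigma\in E_{A}(c)$. Conversely, if $\sigma\in E_{A}(c)$, the point
$z=\Pi(\sigma+c-A\sigma)$ satisfies $f(z)=\sigma$ and $F(z)=\Pi c$. Hence
$E_{A}(c)$ is in bijection with $F^{-1}(\Pi c)$.

\textit{Step 2: the affine pieces of $F$.} For nonempty $I$ define the cell
\[
Z_{I}=\{\Pi\sigma+u:\ \sigma\in\Delta,\ u\in V,\
\supp\sigma\subseteq I\subseteq\argmax u\}.
\]
The admissible vectors $u$ are orthogonal to $V_{I}$ and form a cone of dimension
$k-|I|$. So $Z_{I}$ is a closed convex polyhedron of full dimension $k-1$. The
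cells cover $V$, as we see by taking $\sigma=f(z)$ and $u=\Pi(z-\sigma)$.

Let $P_{I}$ be the orthogonal projection onto $V_{I}$. For
$z=\Pi\sigma+u\in Z_{I}$ we have
$f(z)=\sigma=|I|^{-1}\sum_{a\in I}e_{a}+P_{I}z$. Therefore $F$ is affine on
$Z_{I}$, with linear part $h\mapsto h-P_{I}h+\Pi AP_{I}h$. This linear map is the
identity on the orthogonal complement of $V_{I}$ in $V$. Its determinant is thus
that of $P_{I}A$ restricted to $V_{I}$, which has the sign of $d_{I}$. We call
the cell positive or negative accordingly. In particular, $F$ is injective on
each cell.

\textit{Step 3: counting.} We use the Brouwer degree (Deimling, 1985, Chapter 1).
It is additive, homotopy invariant and locally constant in the target point. At a
regular value it is the sum of the signs of the Jacobian at the preimages. Call
$v\in V$ \textit{ordinary} if it is not the image of a boundary point of a cell.
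Ordinary points are dense and are regular values.

Since $F(z)-z$ is bounded, the linear homotopy to the identity shows that $F$ has
degree $1$ at any given point, on all large enough balls. Around each of the
finitely many $z\in F^{-1}(\Pi c)$ choose a small ball that meets only cells
containing $z$, the closed balls being disjoint. Let $\iota_{z}$ be the degree of
$F$ at $\Pi c$ on this ball. Then $\sum_{z}\iota_{z}=1$. Let $\pi_{z}$ and
$\nu_{z}$ be the numbers of positive and negative cells containing $z$. A cell
contains at most one solution, so $\sum_{z}\pi_{z}\leq\pi$ and
$\sum_{z}\nu_{z}\leq\nu$.

Compute $\iota_{z}$ at an ordinary point $v$ close to $\Pi c$. We may choose $v$
to have a preimage in the ball, because $z$ lies in a full-dimensional convex
cell on which $F$ is affine and invertible. Each cell contains at most one
preimage of $v$. Hence $-\nu_{z}\leq\iota_{z}\leq\pi_{z}$. Moreover
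$\iota_{z}\geq 1$ if $\nu_{z}=0$, and $\iota_{z}\leq-1$ if $\pi_{z}=0$. In all
cases,
\[
1\leq 2\nu_{z}+\iota_{z}\qquad\text{and}\qquad 1\leq 2\pi_{z}-\iota_{z}.
\]
Summing over $z$ gives $|E_{A}(c)|\leq 2\nu+1$ and $|E_{A}(c)|\leq 2\pi-1$.
\end{proof}

The constructions for Theorems \ref{ThmSharp} and \ref{ThmESSsharp} rest on the
following lemma.

\begin{lemma}
\label{LemBuild}
Fix a population with exact recognition and a strategy $\alpha$.
\begin{enumerate}
\item Suppose that $\alpha_{t}\in E_{A}(c)$ for all $t$, and let
$b=(c-AS(\alpha))/(n-1)$. Then $\alpha$ is an equilibrium for $A+b\one^{\top}$,
and the set of best actions against type $t$ is $\argmax(c-A\alpha_{t})$.
\item Suppose that $\alpha$ is an equilibrium for a regular matrix $A$, and that
the set of best actions against each type $t$ is exactly $I_{t}$. Suppose also
that the bilinear form $U$ is nondegenerate on $W$. Then every matrix close to $A$
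has an equilibrium with the same supports, the same best actions and the same
groups.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LemBuild}]
(1) Since $\one^{\top}(S(\alpha)-\alpha_{t})=n-1$, we have
$(A+b\one^{\top})(S(\alpha)-\alpha_{t})=c-A\alpha_{t}$.

(2) Let $U'$ be the payoff for a matrix $A'$. The conditions $U'(h',\alpha+h)=0$
for all $h'\in W$ form a square linear system in $h\in W$. They say that, when
$\alpha+h$ is played, all actions in $I_{t}$ earn the same against type $t$. For
$A'=A$ the system is nonsingular and its solution is $h=0$. For $A'$ close to $A$
it therefore has a solution close to $0$. By continuity the probabilities on
$I_{t}$ stay positive and the actions outside $I_{t}$ stay strictly worse. So
$\alpha+h$ is an equilibrium. Finally $A'$ is regular, so by Lemma
\ref{LemReduction} the groups of both equilibria are determined by the supports.
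\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmSharp}]
(1) Let $-A$ be the identity matrix. Choose $l$ distinct nonempty subsets of $K$,
one of which is $K$. Assign one of them, $I_{t}$, to each type, using them all,
and let $\alpha_{t}$ be uniform on $I_{t}$. Then $\argmax(-A\alpha_{t})=I_{t}$.
By Lemma \ref{LemBuild}(1) with $c=0$, $\alpha$ is an equilibrium for a regular
matrix $A+b\one^{\top}$, with best actions exactly $I_{t}$.

To apply Lemma \ref{LemBuild}(2), suppose that $h\in W$ and $U(h',h)=0$ for all
$h'\in W$. Put $H=S(h)\in V$. The bonus does not contribute to $U$ on $W$, so
(\ref{U2}) shows that $H-h_{t}$ is orthogonal to $V_{I_{t}}$. Hence
$h_{t}^{\top}H=\|h_{t}\|^{2}$ for all $t$, and $h_{t}=H$ for a type with
$I_{t}=K$. As $n_{t}\geq 2$,
\[
\|H\|^{2}=\sum_{t}n_{t}h_{t}^{\top}H=\sum_{t}n_{t}\|h_{t}\|^{2}\geq 2\|H\|^{2}.
\]
So $H=0$ and then $h=0$, as required.

(2) In the notation of the proof of Theorem \ref{ThmNash}, take an ordinary point
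$c$ in the image of the interior of a negative cell. The signs of its preimages
add up to $1$ and one of them is $-1$. Hence $|E_{A}(c)|\geq 3$. Assign exactly
$\min\{m,3\}$ elements of $E_{A}(c)$ to the types and apply Lemma
\ref{LemBuild}(1).

(3) If $d_{I}=0$, there is a nonzero $h\in V_{I}$ such that $Ah$ is constant on
$I$. Let $\sigma$ be uniform on $I$ and $c=A\sigma+\sum_{a\in I}e_{a}$. For all
small $\varepsilon$ we have $\sigma+\varepsilon h\in\Delta$ and
$\argmax(c-A(\sigma+\varepsilon h))=I$. Thus $E_{A}(c)$ is infinite. Assign
distinct elements to the $m$ types and apply Lemma \ref{LemBuild}(1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmChar}]
Let $\sigma^{I}(c)$ be as in the proof of Lemma \ref{LemReduction}, and let
$O=\{c\in V:|E_{A}(c)|=2^{k}-1\}$. We claim that $c\in V$ lies in $O$ if and only
if, for every nonempty $I$,
\[
\sigma^{I}_{a}(c)>0\quad(a\in I),\qquad
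(e_{a}-e_{a'})^{\top}\bigl(c-A\sigma^{I}(c)\bigr)>0\quad(a\in I,\ a'\notin I).
\]
These conditions are clearly sufficient. Conversely, if $c\in O$, each
$\sigma^{I}(c)$ lies in $E_{A}(c)$ and has support $I$. This gives the first
inequalities, and the second ones in weak form. Equality for some $a'\notin I$
would give $\sigma^{I\cup\{a'\}}(c)=\sigma^{I}(c)$ by uniqueness, although the
supports differ. The claim follows, and $O$ is open in $V$.

$(1)\Rightarrow(2)$. Let $\alpha$ be such an equilibrium. By Lemma
\ref{LemReduction}, $|E_{A}(AS(\alpha))|=2^{k}-1$ and some $\alpha_{t}$ has full
support. The mixed action $\zeta=(S(\alpha)-\alpha_{t})/(n-1)$ has full support
because $n_{t}\geq 2$. All actions are optimal against type $t$, so $A\zeta$ is a
multiple of $\one$. Thus $\zeta$ is a completely mixed equilibrium of $A$.

$(2)\Rightarrow(3)$. Let $\zeta$ be a completely mixed equilibrium, so that
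$\Pi A\zeta=0$, and let $c^{0}\in O$. Let $L_{I}:V\to V$ be the linear part of
$\sigma^{I}$. It is zero if $|I|=1$, and $L_{K}$ is the inverse of $\Pi A$ on
$V$. For $\delta>0$ define
\[
w_{K}=\delta,\qquad w_{I}=\delta^{2}\quad(1<|I|<k),\qquad
w_{\{a\}}=\zeta_{a}-\sum_{|I|>1}w_{I}\sigma^{I}_{a}(c^{0}).
\]
Then $\sum_{I}w_{I}\sigma^{I}(c^{0})=\zeta$, and so $\sum_{I}w_{I}=1$. Fix
$\delta$ so small that all $w_{I}$ are positive and
$\sum_{I}w_{I}L_{I}=\delta(L_{K}+O(\delta))$ is invertible. Consider the linear
system
\begin{equation}
\Pi A\sum_{I}w'_{I}\,\sigma^{I}(c)=\xi c,\qquad c\in V,
\label{Fix}
\end{equation}
with parameters $(w',\xi)$. At $(w,0)$ it is nonsingular and has the solution
$c^{0}$. So there is $\varepsilon\in(0,\min_{I}w_{I})$ such that it has a solution
in $O$ whenever $|\xi|<\varepsilon$ and $|w'_{I}-w_{I}|<\varepsilon$ for all $I$.

Now take a population with $\max_{t}n_{t}/n<\varepsilon$. List the sets $I$ in
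any order. Cut the list of types into consecutive blocks $T_{I}$, ending each
block as soon as the cumulative population share reaches the corresponding
cumulative sum of the $w_{I}$. Every overshoot lies in $[0,\varepsilon)$. Hence
the share $w'_{I}$ of $T_{I}$ satisfies $|w'_{I}-w_{I}|<\varepsilon$, and no block
is empty. Let $c\in O$ solve (\ref{Fix}) with $\xi=1/n<\varepsilon$, and put
$\alpha_{t}=\sigma^{I}(c)$ for $t\in T_{I}$. Equation (\ref{Fix}) says that
$\Pi AS(\alpha)=c$. By Lemma \ref{LemReduction}, $\alpha$ is an equilibrium, and
it has $2^{k}-1$ groups.

$(3)\Rightarrow(1)$. Take sufficiently many types of equal size.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmESS}]
\textit{Step 1: $U$ is negative definite on $W$.} Let $h\in W$ be nonzero. For
small $\varepsilon>0$ both $\alpha+\varepsilon h$ and $\alpha-\varepsilon h$ are
strategies. Since $\alpha$ is an equilibrium, $U(h,\alpha)=0$. Therefore
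$\beta=\alpha+\varepsilon h$ satisfies $U(\beta,\alpha)=U(\alpha,\alpha)$, and
stability gives
\[
0>U(\beta,\beta)-U(\alpha,\beta)=\varepsilon^{2}U(h,h).
\]

\textit{Step 2: normalization.} Put $u_{t}(i)=q_{i}(t)/Q_{t}$ and
$R_{st}=\sum_{i}u_{s}(i)u_{t}(i)$. By (\ref{Pnoise}),
$n(n-1)p(s,t)=Q_{s}Q_{t}(1-R_{st})$. Applying Step 1 to $(h_{t}/Q_{t})_{t\in T}$,
we obtain
\begin{equation}
B(h):=\sum_{s,t}(1-R_{st})\,h_{t}^{\top}Ah_{s}<0
\qquad\text{for all nonzero }h\in W.
\label{B}
\end{equation}
Let $M=\{t:|I_{t}|\geq 2\}$. Every $h\in W$ has $h_{t}=0$ outside $M$, so all sums
over types may be restricted to $M$. Each $u_{t}$ is a probability vector, so
$R_{tt}\leq 1$. For $t\in M$, applying (\ref{B}) to an $h$ whose only nonzero
component is $h_{t}$ shows that $R_{tt}\neq 1$. By the Cauchy--Schwarz inequality,
\[
0\leq R_{st}<1\qquad\text{for all }s,t\in M.
\]

\textit{Step 3: removing the weights.} Let $h\in W$ be nonzero. For $j\geq 1$ and
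individuals $i_{1},\dots,i_{j}$, not necessarily distinct, the list
$\bigl(u_{t}(i_{1})\cdots u_{t}(i_{j})\,h_{t}\bigr)_{t\in T}$ belongs to $W$.
Expanding the power $(R_{st})^{j}$ and using (\ref{B}) gives
\[
\sum_{s,t\in M}(R_{st})^{j}(1-R_{st})\,h_{t}^{\top}Ah_{s}
=\sum_{i_{1},\dots,i_{j}}
B\Bigl(\bigl(u_{t}(i_{1})\cdots u_{t}(i_{j})\,h_{t}\bigr)_{t\in T}\Bigr)\leq 0.
\]
For $j=0$ the left side is $B(h)<0$. We sum over $j\geq 0$. Since
$\sum_{j\geq 0}(R_{st})^{j}(1-R_{st})=1$, the result is
\[
\Bigl(\sum_{t}h_{t}\Bigr)^{\top}A\,\Bigl(\sum_{t}h_{t}\Bigr)<0.
\]
In particular $\sum_{t}h_{t}\neq 0$. The linear map $h\mapsto\sum_{t}h_{t}$ from
$W$ to $V$ is thus injective, and
\[
\sum_{t}(|I_{t}|-1)=\dim W\leq\dim V=k-1.
\]
It follows that $|M|\leq k-1$. The types outside $M$ receive pure treatments, of
which there are $k$. Hence there are at most $2k-1$ groups.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmESSsharp}]
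Let $A=-\mathrm{diag}(2,\dots,2,1)$. Consider the $k$ pure actions and the $k-1$
mixed actions $\frac13e_{a}+\frac23e_{k}$, $a<k$. Each of these satisfies
$\argmax(-A\sigma)=\supp\sigma$. Choose $l$ of them, at least one being pure. Give
each chosen mixed action to exactly one type. Distribute the chosen pure actions
among the remaining types, using them all. By Lemma \ref{LemBuild}(1) with $c=0$,
the resulting strategy is an equilibrium for a regular matrix $A+b\one^{\top}$,
with best actions exactly $I_{t}$.

Let $M$ be the set of types whose treatment is not pure. An element of $W$ has
$h_{t}=\lambda_{t}(e_{a(t)}-e_{k})$ for $t\in M$, where the $a(t)<k$ are distinct,
and $h_{t}=0$ otherwise. Coordinate $a(t)$ of $S(h)$ is $n_{t}\lambda_{t}$. By
(\ref{U2}),
\[
n(n-1)U(h,h)=S(h)^{\top}AS(h)-\sum_{t\in M}n_{t}h_{t}^{\top}Ah_{t}
\leq\sum_{t\in M}(3n_{t}-2n_{t}^{2})\lambda_{t}^{2}.
\]
As $n_{t}\geq 2$, this is negative for $h\neq 0$. So $U$ is negative definite,
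hence nondegenerate, on $W$. The same is true of the payoff $U'$ of any nearby
matrix. For such a matrix, Lemma \ref{LemBuild}(2) gives an $l$-discriminating
equilibrium $\alpha'$ whose supports and best actions are the sets $I_{t}$. Any
other best reply to $\alpha'$ is $\beta=\alpha'+h$ with $0\neq h\in W$ and
$U'(h,\alpha')=0$. Then $U'(\beta,\beta)-U'(\alpha',\beta)=U'(h,h)<0$, so
$\alpha'$ is evolutionarily stable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMany}]
Let $G=\max\{-g_{0},g_{r}\}$, so that $|g_{j}|\leq G$ for all $j$. Put
$\gamma_{t}=g_{r}$ for even $t$ and $\gamma_{t}=g_{0}$ for odd $t$. Let
$\eta_{t}=(-1)^{t}(\gamma_{t}-g_{1})$ and
$\eta=\min\{g_{1}-g_{0},\,g_{r}-g_{1}\}$. Since $r\geq 2$, we have
$0<\eta\leq\eta_{t}\leq 2G$. For $0\leq j\leq m$ define
\[
\tau_{j}=(-1)^{j}\Bigl[ng_{1}+\sum_{t\leq j}n_{t}(\gamma_{t}-g_{1})\Bigr].
\]
Thus $\tau_{0}=ng_{1}$ and $\tau_{j}=n_{j}\eta_{j}-\tau_{j-1}$.

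\textit{Step 1: the population.} We find sizes $n_{t}\geq r+1$ with sum $n$ such
that
\begin{equation}
\tau_{j}>rG\qquad\text{for }j=1,\dots,m.
\label{Tau}
\end{equation}
For $j=1,\dots,m$ in turn, let $n_{j}$ be the smallest integer that is at least
$r+1$ and makes $\tau_{j}>rG$. Write $x^{+}=\max\{x,0\}$ and $D=2(r+1)G$. Then
\[
n_{j}\leq r+1+\frac{rG+\tau_{j-1}^{+}}{\eta_{j}},\qquad
\tau_{j}\leq D+(-\tau_{j-1})^{+}.
\]
For the second inequality, either $n_{j}=r+1$ and $\tau_{j}\leq D-\tau_{j-1}$, or
minimality gives $\tau_{j}\leq rG+\eta_{j}\leq D$. Consequently
$\tau_{1}\leq D+n(-g_{1})^{+}$, and $\tau_{j}\leq D$ for $j\geq 2$. Summing the
first inequality, we obtain
\[
\sum_{j=1}^{m}n_{j}\leq\theta n+m\Bigl(r+1+\frac{rG+D}{\eta}\Bigr),
\qquad
\theta=\frac{g_{1}^{+}}{g_{1}-g_{0}}+\frac{(-g_{1})^{+}}{g_{r}-g_{1}}.
\]
At most one term of $\theta$ is nonzero, and $\theta<1$ because $g_{0}<0<g_{r}$.
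Set
\[
\kappa=\frac{1}{1-\theta}\Bigl(r+1+\frac{rG+D}{\eta}\Bigr).
\]
If $n\geq\kappa m$, then $\sum_{j}n_{j}\leq n$. We give all remaining individuals
type $m$. This leaves $\tau_{1},\dots,\tau_{m-1}$ unchanged and does not decrease
$\tau_{m}$, so (\ref{Tau}) holds.

\textit{Step 2: the rule is a strict equilibrium.} Fix the $r$ opponents of a
player, and let $j$ be their smallest type. The player is equally likely to be any
of the other $n-r$ individuals. Let $t$ be her type.
\begin{itemize}
\item If $t\leq j$, the smallest type seen by each opponent is $t$. All of them
cooperate if $t$ is even, and none does if $t$ is odd. Her gain from cooperating
is $\gamma_{t}$.
\item If $t>j$, single out one opponent of type $j$. The smallest type seen by
each of the other $r-1$ opponents is $j$. If $j$ is even, at least $r-1\geq 1$
opponents cooperate, and her gain is at least $g_{1}$. If $j$ is odd, at most one
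cooperates, and her gain is at most $g_{1}$.
\end{itemize}
Attach to every individual of type $t$ the number $\gamma_{t}$ if $t\leq j$, and
the number $g_{1}$ if $t>j$. These $n$ numbers add up to $(-1)^{j}\tau_{j}$. The
$r$ opponents contribute at most $rG$ in absolute value to this sum. So the
expected gain $\bar g$ from cooperating satisfies
\[
(-1)^{j}(n-r)\,\bar g\ \geq\ \tau_{j}-rG\ >\ 0.
\]
Cooperation is strictly better when $j$ is even and strictly worse when $j$ is
odd, as the rule prescribes.

\textit{Step 3: the treatments.} For a set $X$ of $r$ individuals, let
$\chi(X)=1$ if its smallest type is even and $\chi(X)=0$ otherwise. An opponent of
individual $i$ sees $i$ together with $r-1$ others. By symmetry these form a
uniformly distributed $(r-1)$-subset of the $n-1$ individuals other than $i$. Let
$i$ and $i'$ have types $s<t$. The sets containing both $i$ and $i'$ contribute
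equally to $\rho_{s}$ and $\rho_{t}$. Therefore
\[
\binom{n-1}{r-1}(\rho_{s}-\rho_{t})
=\sum_{Y}\bigl[\chi(Y\cup\{i\})-\chi(Y\cup\{i'\})\bigr],
\]
where $Y$ runs over the sets of $r-1$ individuals containing neither $i$ nor $i'$.

If $Y$ contains an individual of type at most $s$, its term is zero. Otherwise the
smallest type in $Y\cup\{i\}$ is $s$, so the term is nonnegative for even $s$ and
nonpositive for odd $s$. Since $n_{s+1}\geq r+1$, some admissible $Y$ consists
only of individuals of type $s+1$. It is nonempty because $r\geq 2$. The smallest
type in $Y\cup\{i'\}$ is then $s+1$, so this term is nonzero. We conclude that,
for all $s<t$, $\rho_{s}>\rho_{t}$ if $s$ is even and $\rho_{s}<\rho_{t}$ if $s$ is
odd. This is the stated ordering.
\end{proof}

\end{document}
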